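Claude

*Autonomous unpublished manuscript*

Article

# A Sharp Square-Root Law for Screening Conditionally Independent Features in Binary Classification

**Abstract:** This study determines how much accuracy feature screening can lose against best subset selection, for two classes and conditionally independent features with arbitrary known distributions. We construct one ordering of the features from their marginal laws and a single running scalar. For every model size $d$ and class probability $\pi$, its first $d$ features have Bayes error at most $\sqrt{\max(\pi,1-\pi)R_d^*}$, where $R_d^*$ is the error of the best $d$ features. For balanced classes and $d\ge2$, no top-$d$ marginal ranking improves this bound at any value of $R_d^*$. For binary features, a closed-form modification of the weighted mean squared deviation (WMSD) attains the same bound, and a finite sample version is given. With balanced classes and binary features, WMSD retains a worst-case fraction of order $d^{-1/2}$ of the best error exponent, whereas Chi-square statistic and mutual information guarantee no positive fraction.

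**Keywords:** Bayes error; best subset selection; feature screening; naive Bayes; total variation distance; weighted mean squared deviation

## 1. Introduction

Since the work of Fan and Lv [1], ultrahigh dimensional data have commonly been reduced by ranking features on their marginal association with the response. Chi-square statistic and mutual information are the usual choices for discrete features [2,3]. Wang and Guan [4] removed the variance normalization from Chi-square statistic and obtained the weighted mean squared deviation (WMSD). In their text experiments it classified better than both competitors when few words were kept. Screening consistency cannot explain this, because it does not say which relevant features should be kept when there is room for only $d$.

The natural benchmark is the smallest Bayes error $R_d^*$ of any $d$ features. Under unrestricted dependence, the errors of subsets can be ordered in essentially any way [5]. Even for conditionally independent binary features, the individually best features need not form the best subset [6–8]. Under conditional independence, the classical Bhattacharyya bounds [9] give a ranking with error at most $\sqrt{R_d^*(1-R_d^*)}$. For balanced classes, this guarantees no fixed fraction of the best gain $1/2-R_d^*$. Chen et al. [10] proved that the optimal area under the ROC curve (AUC) is submodular, which implies that greedy AUC maximization retains $(1-1/e)/2$ of that gain. Avital et al. [11] and Smirnov [12] recently characterized the total variation distance between product laws up to universal constants.

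In this study, we find the exact worst-case loss under conditional independence. For balanced classes it is $\sqrt{R_d^*/2}$. A single sequence of nested models attains it for all $d$ at once and for arbitrary feature distributions. The same sequence serves every class probability and provides a lower bound on the error of every competing subset. For binary features, it starts from WMSD and moves toward the Bhattacharyya ranking as evidence accumulates.

Several tools have earlier sources. Pairing one observation from each class and using Fourier positivity come from [10], and pairing also appears in [12]. Trimming a likelihood ratio goes back to Huber [13], and linear–quadratic bounds for independent sums were studied by Klass [14]. Scores that depend on the budget through replication were introduced for submodular objectives by Sekar et al. [15].

Section 2.1 introduces the screening index and a two-sided bound on the Bayes error. Section 2.2 gives the nested models and their optimality. Section 2.3 treats fixed scores for binary features. Section 3 contains an example and Section 4 concludes. All proofs are in the Appendices.

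## 2. Methodology

### 2.1. Discounted Deviation

Let $Y\in\{0,1\}$ with $P(Y=1)=\pi\in(0,1)$, and let $\pi_{\min}$ and $\pi_{\max}$ be the smaller and larger of $\pi$ and $1-\pi$. Throughout, the features $X_1,\dots,X_p$ are independent given $Y$. Feature $j$ has density $P_j$ in class 1 and $Q_j$ in class 0, with respect to some dominating measure. A model $\mathcal M\subseteq\{1,\dots,p\}$ has product densities $P_{\mathcal M},Q_{\mathcal M}$ and Bayes error

$$R(\mathcal M)=\int\min\{\pi P_{\mathcal M},(1-\pi)Q_{\mathcal M}\}.$$

Put $R_d^*=\min_{|\mathcal M|=d}R(\mathcal M)$. We assume that no pair $P_j,Q_j$ is mutually singular, since such a feature alone has error zero. Ties are always broken in favor of the smaller index.

For $\alpha\ge\beta\ge0$ and $\tau\ge1$, define

$$H_\tau(\alpha,\beta)=\begin{cases}\alpha-\tau\beta,&\alpha\ge\tau^2\beta,\\[2pt] \dfrac{\tau}{\tau-1}(\sqrt\alpha-\sqrt\beta)^2,&\alpha<\tau^2\beta.\end{cases}$$

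For two values $x,x'$ of feature $j$, let $\alpha$ and $\beta$ be the larger and smaller of $P_j(x)Q_j(x')$ and $Q_j(x)P_j(x')$. The *discounted deviation* of the feature is

$$D_j(\tau)=\frac12\iint H_\tau(\alpha,\beta).\tag{1}$$

It decreases from $D_j(1)=2\,\mathrm{AUC}_j-1<1$ to $1-(\int\sqrt{P_jQ_j})^2$ as $\tau\to\infty$.

For a binary feature, write $\theta_{kj}=P(X_j=1\mid Y=k)$ and $\Delta_j=|\theta_{1j}-\theta_{0j}|$. Let $\alpha_j\ge\beta_j$ be the numbers $\theta_{1j}(1-\theta_{0j})$ and $\theta_{0j}(1-\theta_{1j})$. Then $D_j(\tau)=H_\tau(\alpha_j,\beta_j)$. In particular, $D_j(1)=\Delta_j$ ranks features exactly as WMSD, $\omega_j=\pi(1-\pi)\Delta_j^2$, does.

**Theorem 1.** *Let $j_1,\dots,j_d$ be distinct, conditionally independent features with arbitrary distributions, listed in any order. Define*

$$\tau_0=1,\qquad \tau_k=\frac{\tau_{k-1}}{1-D_{j_k}(\tau_{k-1})}.\tag{2}$$

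*Then, for every $\pi$,*

$$\frac{\pi_{\min}}{\tau_d}\le R(\{j_1,\dots,j_d\})\le\sqrt{\frac{\pi(1-\pi)}{\tau_d}}.$$

Taking $\pi=1/2$ places the total variation distance between the two product laws between $1-\tau_d^{-1/2}$ and $1-\tau_d^{-1}$. These bounds differ by a factor of at most two. Unlike constant-factor bounds [11,12], they also determine the logarithm of the error within a factor of two when the distance is close to one. The proof is given in Appendix A.

### 2.2. Feature Selection via Nested Models

Start with $\mathcal M_{(0)}=\emptyset$ and $\tau_0=1$. At step $k$, set

$$j_k=\operatorname*{argmax}_{j\notin\mathcal M_{(k-1)}}D_j(\tau_{k-1}),\qquad \mathcal M_{(k)}=\mathcal M_{(k-1)}\cup\{j_k\},\tag{3}$$

and update $\tau_k$ by (2). The rule uses neither $\pi$ nor a target model size, and it never evaluates a joint law. For binary features, $d$ steps take $O(pd)$ operations.

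**Theorem 2.** *For conditionally independent features with arbitrary distributions, every $1\le d\le p$ and every $\pi$,*

$$\frac{\pi_{\min}}{\tau_d}\le R_d^*\le R(\mathcal M_{(d)})\le\sqrt{\frac{\pi(1-\pi)}{\tau_d}}.$$

*Consequently,*

$$R(\mathcal M_{(d)})\le\sqrt{\pi_{\max}R_d^*}.\tag{4}$$

For balanced classes, (4) says that at least half of the best error exponent $-\log(2R_d^*)$ is retained, and hence at least half of the best gain.

Theorem 2 also gives a rule for the model size. Given a target error $r$, stop at the first $d$ with $\tau_d\ge\pi(1-\pi)/r^2$, if there is one. The selected model has error at most $r$, and every smaller model has error above $r^2/\pi_{\max}$.

Call a deterministic selection rule *symmetric* if exchanging $P_j$ and $Q_j$ for any single feature leaves its output unchanged. Rule (3) is symmetric. A *score rule* selects the $d$ largest values of $s(P_j,Q_j)$, where the function $s$ is arbitrary and may depend on $d$.

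**Theorem 3.** *Bound (4) is optimal in the following two senses, already for conditionally independent binary features.*

1. *Let $\pi=1/2$, $d\ge2$ and $0<r<1/2$. For every symmetric rule and every score rule, there is an instance with $R_d^*=r$ on which the rule has error $\sqrt{r/2}$.*
2. *For every $d\ge1$ and $u>0$, there is an instance with $R_d^*=\pi_{\min}e^{-u}$ for all $\pi$, in which every model of size $d$ has error exactly $\sqrt{\pi_{\max}R_d^*}$ at some $\pi$.*

The second statement applies even to exhaustive search, provided that the model is chosen without knowing $\pi$.

For binary features, the parameters can be estimated by Laplace smoothing as in [4]. Suppose class $k$ has $n_k$ independent observations, of which $N_{kj}$ have $X_j=1$. Put $\hat\theta_{kj}=(N_{kj}+1)/(n_k+2)$ and $n_*=\min(n_0,n_1)\ge1$.

**Corollary 1.** *For conditionally independent binary features, apply (3) to $\hat\theta$. Fit the naive Bayes classifier on the first $d$ features, using $\hat\theta$ and the given $\pi$. For $0<\eta<1$, with probability at least $1-\eta$, its error is, for all $d$, at most*

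$$\sqrt{\pi_{\max}R_d^*}+5\sqrt{d\log(4p/\eta)/n_*}.$$

No sparsity, minimum signal strength or lower bound on feature probabilities is needed. The three results of this subsection are proved in Appendix B.

### 2.3. The Relationships with Chi-Square Statistic, Mutual Information and WMSD

For binary features and a given $d$, the running scalar can be removed. Let

$$a_j=\min\{\theta_{0j},\theta_{1j},1-\theta_{0j},1-\theta_{1j}\},\qquad b_j=a_j+\Delta_j,\qquad h_j=(\sqrt{\alpha_j}-\sqrt{\beta_j})^2.$$

For real $k\ge1$, define

$$\delta_j(k)=\begin{cases}\dfrac{\Delta_j}{1+(k-1)a_j},&k^2a_jb_j\le(1-a_j)(1-b_j),\\[10pt] \dfrac{(k-1)h_j+\sqrt{(k-1)^2h_j^2+4kh_j}}{2k},&\text{otherwise.}\end{cases}\tag{5}$$

**Theorem 4.** *For conditionally independent binary features and every $\pi$, the $d$ features with the largest $\delta_j(d)$ have Bayes error at most $\sqrt{\pi_{\max}R_d^*}$.*

To compare scores, take $\pi=1/2$. The *efficiency* of a score rule with output $\mathcal M$ is

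$$\operatorname{eff}_d=\inf\frac{\log\{2R(\mathcal M)\}}{\log(2R_d^*)},$$

where the infimum is over all conditionally independent binary instances with $0<R_d^*<1/2$. By Theorems 3 and 4, the largest possible efficiency is exactly $1/2$ for each $d\ge2$.

**Theorem 5.** *For balanced classes and conditionally independent binary features, the population scores satisfy the following.*

1. *Chi-square statistic and mutual information have $\operatorname{eff}_d=0$ for every $d$.*
2. *WMSD has $1/(2\sqrt d)\le\operatorname{eff}_d\le1/\sqrt d$.*
3. *Every score that does not depend on $d$ has $\operatorname{eff}_d=O(d^{-1/2})$, with a constant depending on the score.*

**Remark 1.** WMSD therefore has the best possible order among scores that ignore the model size, and its guarantee is strongest for small models. This agrees with the experiments in [4]. The zero efficiency in part 1 arises from weak signals. The factor $\sqrt d$ reflects the tensorization gap found by Kontorovich [16], whose examples we adapt. Theorems 4 and 5 are proved in Appendix C.

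## 3. Numerical Illustration

Let $\pi=1/2$. Take 101 common words with $(\theta_1,\theta_0)=(0.55,0.45)$ and 101 rare words with $(\theta_1,\theta_0)=(0.025,0)$. WMSD always prefers common words, while Chi-square statistic (Chi2) and mutual information (MI) always prefer rare words. Rule (3) takes 11 common words and then turns to rare ones. Score (5) changes its preference at $d=26$.

**Table 1.** Bayes errors calculated from binomial probabilities, and the lower bound on $R_d^*$ from Theorem 2.

| $d$ | WMSD | Chi2 and MI | Rule (3) | Score (5) | $1/(2\tau_d)$ |
|---|---|---|---|---|---|
| 1 | 0.450 | 0.488 | 0.450 | 0.450 | 0.450 |
| 5 | 0.407 | 0.441 | 0.407 | 0.407 | 0.358 |
| 25 | 0.306 | 0.266 | 0.298 | 0.306 | 0.210 |
| 101 | 0.156 | 0.039 | 0.051 | 0.039 | 0.031 |

Both new rules follow WMSD for small models and avoid its loss for large ones. The row $d=25$ shows that worst-case optimality does not imply superiority on every instance.

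## 4. Conclusions

For two classes and conditionally independent features, the worst-case price of screening is the square-root law (4), and one ordering attains it at all model sizes and class probabilities. Three questions are not settled here. First, Theorem 4 gives a fixed score only for binary features, whereas the general rule (3) needs a running scalar. Second, the corresponding exact law for AUC remains to be found. Last, more than two classes and restricted forms of dependence require further ideas.

## Appendix A. Proof of Theorem 1

Write $\bar x=1-x$ and $\mathcal E(\mathcal M)=\int\min(P_{\mathcal M},Q_{\mathcal M})$, so that $R\ge\pi_{\min}\mathcal E$.

### Appendix A.1. Preliminaries

Let $\psi_\tau(\vartheta)=(1+\vartheta)^2-\tau\vartheta^2$. For $\alpha>\beta$,

$$H_\tau(\alpha,\beta)=(\sqrt\alpha-\sqrt\beta)^2\max\Big\{\psi_\tau(\vartheta):\vartheta\le\frac{\sqrt\beta}{\sqrt\alpha-\sqrt\beta}\Big\},\tag{A1}$$

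and the right endpoint gives the value $\alpha-\tau\beta$. Thus $H_\tau$ is nonincreasing in $\tau$ and satisfies $\max(0,\alpha-\tau\beta)\le H_\tau\le\alpha-\beta$. It is also jointly continuous. Moreover,

$$1-D(\tau)=\tfrac12\iint(\alpha+\beta-H_\tau).\tag{A2}$$

With $z=1/\tau$, the function $z(\alpha+\beta-H_\tau)$ equals $\beta(1+z)$ in the first case of the definition. In the second case its derivative is $\alpha+\beta-(\sqrt\alpha-\sqrt\beta)^2/(1-z)^2\ge\beta$. Hence

$$\tau\mapsto\tau/\{1-D(\tau)\}\ \text{ is nondecreasing.}\tag{A3}$$

It suffices to treat finite alphabets. Indeed, quantize each likelihood ratio by increasingly fine finite partitions. The densities with respect to $(P_j+Q_j)/2$ converge boundedly by martingale convergence, so $R$ and every $\tau_k$ converge. Features with $P_j=Q_j$ may be discarded.

### Appendix A.2. The Lower Bound

A *trimming* of $(P,Q)$ is a pair $0\le P'\le P$, $0\le Q'\le Q$. Its parameters are

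$$\mu=\Big(\sum P'\Big)\Big(\sum Q'\Big),\qquad\rho=\Big(\sum\sqrt{P'Q'}\Big)^2.$$

They satisfy $\rho\le\mu\le1$, and both multiply under products.

**Lemma A1.** *If $0<z<1$ and a trimming has $\rho\ge z(\mu+1-z)$, then $\mu\ge z$ and $\sum\min(P,Q)\ge z$.*

**Proof.** The first claim follows from $\rho\le\mu$. Put $m=\sum\min(P',Q')$. Since $\sum P'+\sum Q'\le1+\mu$, the Cauchy–Schwarz inequality gives $\rho\le m\sum\max(P',Q')\le m(1+\mu-m)$. Thus $(z-m)(1+\mu-z-m)\le0$, which is impossible if $m<z$. ∎

**Lemma A2.** *Let $P\ne Q$, $\tau\ge1$ and $\sigma=\{1-D(\tau)\}/\tau$. Some trimming satisfies*

$$\rho-\sigma\mu\ge\tau\sigma(1-\sigma).\tag{A4}$$

**Proof.** By continuity and compactness, assume that $P,Q>0$ everywhere. Then $0<\sigma<1$.

*Step 1: the optimal trimming.* Choose a trimming that maximizes $J=\rho-\sigma\mu$. Taking $P'=Q'$ shows that $J>0$. Write $P'=Af$ and $Q'=Bg$ with probability vectors $f,g$. Put $r=\sum\sqrt{fg}$ and $\kappa=\sigma/r$. Since $J=\mu(r^2-\sigma)$, we have $\kappa<1$.

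The derivative of $J$ in $\sqrt{P'(x)}$ is a positive multiple of $\sqrt{g(x)}-\kappa\sqrt{f(x)}$. Hence $\kappa\sqrt f\le\sqrt g$, with equality wherever $P'<P$. Likewise $\kappa\sqrt g\le\sqrt f$, with equality wherever $Q'<Q$. No point has $f=g=0$, because adding masses $\varepsilon A,\varepsilon B$ there would increase $J$ to $\mu\{(r+\varepsilon)^2-\sigma(1+\varepsilon)^2\}$.

Set $t=(1-\kappa)/(1+\kappa)$. We can therefore write

$$f=cw(1+ty)^2,\qquad g=cw(1-ty)^2,$$

where $c>0$, $w$ is a probability vector and $|y(x)|\le1$. The law $P$ is trimmed only on $\{y=1\}$, and $Q$ only on $\{y=-1\}$. Under $w$, the normalization of $f$ and $g$ gives $Ey=0$. With $v=Ey^2$, it also gives $c=1/(1+t^2v)$ and $r=c(1-t^2v)$. Define

$$a=\frac{cv(1-t)^2}{1+v},\quad b=\frac{cv(1+t)^2}{1+v},\quad\text{so that}\quad\bar a=\frac{c(1+tv)^2}{1+v},\quad\bar b=\frac{c(1-tv)^2}{1+v}.$$

Direct substitution shows that

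$$\sigma-a=\frac{\bar b}{\tau_-},\qquad J=\mu\tau_-\sigma(1-\sigma),\qquad\text{where }\ \tau_-=\frac{(1+t)(1-tv)}{(1-t)(1+tv)}.\tag{A5}$$

It remains to prove that $\tau\le\mu\tau_-$.

*Step 2: a moment inequality.* Consider two points with values $y\ne y'$ and weights $w,w'$. Put $L=1-yy'$. Then $|y-y'|\le L$, with equality if either value is $\pm1$. For the laws $f,g$, the prefactor in (A1) is $4c^2t^2ww'(y-y')^2$, and the right endpoint is

$$\frac{1-t^2yy'}{2t|y-y'|}-\frac12\ \ge\ \vartheta(L):=\frac{1-t^2}{2tL}-\frac{1-t}{2}.$$

Equality again holds if either value is $\pm1$.

Now let $y,y'$ be independent under $w$. Put $\epsilon=1/L-1/(1+v)$, and interpret terms with $y=y'$ as zero. We have $E(y-y')^2=2v$ and $E\{(y-y')^2L\}=2v(1+v)$. The Cauchy–Schwarz inequality and $|y-y'|\le L$ give, respectively,

$$E\{(y-y')^2\epsilon\}\ge0,\qquad E\{(y-y')^2\epsilon^2\}\le\frac{E(yy'+v)^2}{(1+v)^2}=\frac{2v^2}{(1+v)^2}.$$

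Put $\vartheta_0=\vartheta(1+v)$, so that $\vartheta(L)=\vartheta_0+(1-t^2)\epsilon/(2t)$ and

$$\vartheta_0=\frac{(1-t)(1-tv)}{2t(1+v)},\qquad1+\vartheta_0=\frac{(1+t)(1+tv)}{2t(1+v)}.$$

Let $\tau_+=1+1/\vartheta_0$ if $v>0$, and $\tau_+=\infty$ if $v=0$. In both cases $\tau_+>\tau_-$. Put $s=\min(\tau,\tau_+)$. If $v>0$, then $\psi_s'(\vartheta_0)\ge0$, and expanding the quadratic $\psi_s$ at $\vartheta_0$ yields

$$G:=2c^2t^2E\{(y-y')^2\psi_s(\vartheta(L))\}\ge b\bar a-sa\bar b-(s-1)ab=b-sa.\tag{A6}$$

If $v=0$, both sides vanish.

*Step 3: return to $P,Q$.* We bound (A2) at $s$, pair by pair.

- If $|y|,|y'|<1$, then $\alpha$ and $\beta$ are $\mu$ times their values for $f,g$. Use (A1) at $\vartheta(L)$, or $H_s\ge0$ if $y=y'$.
- If $y>y'$ and either value is $\pm1$, then $Q(x)P(x')=\mu g(x)f(x')$. Use $\alpha+\beta-H_s\le(1+s)\beta$. This gives the same expression as in the first case, since $\vartheta(L)$ is the right endpoint.
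- If $y=y'=\pm1$, use $H_s\ge0$. These pairs contribute at most $P(y=1)Q(y=1)+P(y=-1)Q(y=-1)$.

Summing gives

$$1-D(s)\le\mu(1-G)+(1-A)B\,g(y=1)+A(1-B)\,f(y=-1).$$

By Cantelli's inequality, each of $\{y=1\}$ and $\{y=-1\}$ has $w$-probability at most $v/(1+v)$. Hence $g(y=1)\le a$ and $f(y=-1)\le a$. Also $(1-A)B+A(1-B)\le1-\mu$. By (A3) and (A6),

$$\sigma s\le1-D(s)\le\mu(\bar b+sa)+(1-\mu)a\le\mu\bar b+sa.$$

Now (A5) gives $s\le\mu\tau_-<\tau_+$. Therefore $s=\tau$ and $\tau\le\mu\tau_-$. ∎

We show by induction that the first $k$ features have a trimming with $\rho\ge z(\mu+1-z)$ and $\mu\ge z$, where $z=1/\tau_k$. Initially $z=\mu=\rho=1$. Put $z'=1/\tau_{k+1}<z$. Lemma A2 gives a trimming of the next feature with $z\rho'\ge z'(z\mu'+1-z')$. Then

$$\rho\rho'\ge z'(z\mu'+1-z')(1+\mu-z)\ge z'(\mu\mu'+1-z'),$$

because the last difference equals $z'(\mu-z)\{1-z'-(1-z)\mu'\}\ge0$. Lemma A1 completes the induction and gives $\mathcal E\ge1/\tau_d$.

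### Appendix A.3. The Upper Bound

Let $\zeta$ be a Cauchy variable with $Ee^{i\zeta x}=e^{-|x|/2}$. Then $\min(x,y)=E(x^{1/2+i\zeta}y^{1/2-i\zeta})$, where terms with $xy=0$ are zero. Define $\phi_j(\zeta)=\sum_xP_j(x)^{1/2+i\zeta}Q_j(x)^{1/2-i\zeta}$. Conditional independence gives

$$R(\mathcal M)\le\sqrt{\pi\bar\pi}\;E\prod_{j\in\mathcal M}|\phi_j|.\tag{A7}$$

Write $W_{\mathcal M}=\prod_{j\in\mathcal M}|\phi_j|^2\in[0,1]$.

**Lemma A3.** *If $EW_{\mathcal M}\le\varepsilon\le1$, then $E(W_{\mathcal M}|\phi_j|^2)\le\varepsilon\{1-D_j(2/\varepsilon-1)\}$.*

**Proof.** Expanding the product gives $W_{\mathcal M}=\int e^{2i\zeta x}\nu(dx)$, where $\nu$ is a symmetric, nonnegative, finitely supported measure with $\int\cosh x\,d\nu\le1$. Replace $W_{\mathcal M}$ by a convex combination $W$ of itself and 1 with $EW=\varepsilon$. This increases the function and preserves these properties. Put $\tau=2/\varepsilon-1$.

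The function $1-|\phi_j|^2$ is a sum, over unordered pairs of feature values, of

$$V=\alpha+\beta-2\sqrt{\alpha\beta}\cos(2\zeta s),\qquad s=\tfrac12\log(\alpha/\beta).$$

It suffices to prove $E(WV)\ge\varepsilon H_\tau(\alpha,\beta)$. This is immediate if $\beta=0$ or $\alpha=\beta$. Otherwise define

$$\Lambda(x)=\frac{\sinh\{(s-|x|)_+\}}{\sinh s},\qquad q_l=\int\Lambda(x-ls)\,\nu(dx),\quad l\in\mathbb Z.$$

Since $2\cosh s\,e^{-|x|}-e^{-|x+s|}-e^{-|x-s|}=2\sinh s\,\Lambda(x)$, we have $E(WV)=(\alpha-\beta)q_0$.

The function $\Lambda$ is even, and it is convex and decreases to zero on $[0,\infty)$. By Pólya's criterion [17], it is positive definite. Since $W\ge0$, the finitely supported sequence $(q_l)$ is positive definite as well as even and nonnegative. Thus $q_l\le q_0$. Also $\sum_l(-1)^lq_{ml}\ge0$ for each integer $m\ge1$, whence

$$2\Big(q_0-q_m+\sum_{l>m}q_l\Big)\ge q_0.\tag{A8}$$

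The translates of $\Lambda$ interpolate $e^{\pm x}$ exactly on each cell of $s\mathbb Z$. For every $\lambda\ge0$, it follows that

$$\sum_lq_l\sinh(\lambda-|l|s)=\int(\cosh\lambda\,e^{-|x|}-e^{-\lambda}\cosh x)\,d\nu\ge\varepsilon\cosh\lambda-e^{-\lambda}.\tag{A9}$$

Taking $\lambda=s$ and dropping the nonpositive terms gives $(\alpha-\beta)q_0\ge\varepsilon(\alpha-\tau\beta)$. This settles the case $\alpha\ge\tau^2\beta$.

In the other case take $\lambda=\log\tau>s$, so that the right side of (A9) equals $\tanh(\lambda/2)$. Write $\lambda=(m+\gamma)s$ with an integer $m\ge1$ and $0\le\gamma<1$. Put $\chi_l=\sinh(\lambda-|l|s)$. Telescoping gives $\sum_{|l|\le m}\chi_l=C+\eta$, where

$$C=(\cosh\lambda-1)\coth(s/2),\qquad\eta=\frac{2\sinh(\gamma s/2)\sinh(\bar\gamma s/2)}{\sinh(s/2)}.$$

Note that $0\le\eta\le\min(\chi_m,-\chi_{m+1})$. By $q_l\le q_0$ and (A8),

$$\sum_lq_l\chi_l\le(C+\eta)q_0-2\eta\Big(q_0-q_m+\sum_{l>m}q_l\Big)\le Cq_0.$$

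Hence $q_0\ge\tanh(s/2)/\sinh\lambda$. Finally, $(\alpha-\beta)\tanh(s/2)=(\sqrt\alpha-\sqrt\beta)^2$ and $1/\sinh\lambda=\varepsilon\tau/(\tau-1)$. ∎

We now distribute $j_1,j_2,\dots$ between two initially empty groups $\mathcal G_1,\mathcal G_2$. We maintain numbers $\varepsilon_1,\varepsilon_2\le1$ with $EW_{\mathcal G_i}\le\varepsilon_i$ and $\varepsilon_1\varepsilon_2=1/\tau_k$. Assign $j_{k+1}$ to the group with the larger $\varepsilon_i$. For that group,

$$2/\varepsilon_i-1\le2\sqrt{\tau_k}-1\le\tau_k.$$

Since $D_j$ is nonincreasing, Lemma A3 allows us to multiply $\varepsilon_i$ by $1-D_{j_{k+1}}(\tau_k)$. After $d$ steps, the Cauchy–Schwarz inequality gives $E\prod_k|\phi_{j_k}|\le\sqrt{\varepsilon_1\varepsilon_2}=\tau_d^{-1/2}$. Together with (A7), this proves Theorem 1. ∎

## Appendix B. Proofs for Section 2.2

### Appendix B.1. Proof of Theorem 2

Let $|\mathcal T|=d$. For $k=d,d-1,\dots,1$, choose an unused $t_k\in\mathcal T$ outside $\mathcal M_{(k-1)}$. This is possible because $k$ elements remain. Let $\tau_k'$ be sequence (2) for $t_1,\dots,t_d$. If $\tau'_{k-1}\le\tau_{k-1}$, then (A3) and (3) give

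$$\tau_k'\le\frac{\tau_{k-1}}{1-D_{t_k}(\tau_{k-1})}\le\tau_k.$$

Thus $R(\mathcal T)\ge\pi_{\min}/\tau_d$ by Theorem 1. The upper bound is Theorem 1 applied to $\mathcal M_{(d)}$, and (4) follows from $\pi\bar\pi=\pi_{\min}\pi_{\max}$. ∎

### Appendix B.2. Proof of Theorem 3

Call $(\theta_1,\theta_0)=(1-e^{-x},0)$ a *positive* feature of size $x$, and $(0,1-e^{-x})$ a *negative* one. A model whose positive and negative sizes total $U_+$ and $U_-$ has error $\min(\pi e^{-U_+},\bar\pi e^{-U_-})$.

For part 1, choose $x$ with $e^{-2(d-1)x}=2r$. Take one positive feature of size $(d-1)x$, together with $d-1$ positive and $d-1$ negative features of size $x$. Then $R_d^*=r$, and any model of size $d$ containing all the negative features has error $\sqrt{r/2}$.

A symmetric rule selects at least $d-1$ of the last $2d-2$ features, regardless of their signs. Make $d-1$ of those selected the negative ones. For a score rule, we may assume that a negative feature of size $x$ scores at least as high as a positive one, since otherwise we exchange the classes in the construction. List the negative features first. At most one feature outranks them, so all are selected.

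For part 2, take $d$ features of each sign, all of size $u/d$. Then $R_d^*=\pi_{\min}e^{-u}$. Every model of size $d$ has $U_++U_-=u$. At the value of $\pi$ with $\pi e^{-U_+}=\bar\pi e^{-U_-}$, its error is $\sqrt{\pi\bar\pi e^{-u}}=\sqrt{\pi_{\max}R_d^*}$. ∎

### Appendix B.3. Proof of Corollary 1

Put $L=\log(4p/\eta)$. By Chernoff's bound and a union bound, with probability at least $1-\eta$ we have $\mathrm{KL}(N_{kj}/n_k\,\|\,\theta_{kj})\le L/n_k$ for all $k,j$.

The squared distance $\|\sqrt P-\sqrt Q\|_2^2$ is at most the KL divergence and is subadditive under products. Smoothing moves each marginal by at most $\sqrt{2/n_k}$ in the unsquared distance. Hence, on every model of size $d$, both estimated laws are within

$$\varepsilon=(\sqrt L+\sqrt2)\sqrt{d/n_*}\le2.5\sqrt{dL/n_*}$$

of the true laws, in this distance and therefore in total variation.

The error of the fitted classifier thus exceeds the estimated Bayes error $\hat R$ of its model by at most $\varepsilon$. Since $\sqrt R=\|\min(\sqrt{\pi P},\sqrt{\bar\pi Q})\|_2$, we also have $(\hat R_d^*)^{1/2}\le(R_d^*)^{1/2}+\varepsilon$. Apply Theorem 2 to the estimated laws. ∎

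## Appendix C. Proofs for Section 2.3

### Appendix C.1. Two Inequalities for One Binary Feature

After exchanging classes or symbols, a feature with $0<\Delta<1$ has $(\theta_1,\theta_0)=(b,a)$, where $a<b$ and $a+b\le1$. These exchanges affect neither $|\phi|$ nor the attainable trimming parameters. Thus $\alpha=b\bar a$ and $\beta=a\bar b$.

Fix $k\ge1$, and put $m=k-1$, $\delta=\delta(k)\in(0,1)$ and $\tau=1+m\delta$. In the first case of (5), $\delta=b-\tau a$ and $\tau=(1+mb)/(1+ma)$. In the second, $k\delta^2=\tau h$. The two formulas agree when $k^2ab=\bar a\bar b$, because then $(1+ma)(1+mb)=k(\sqrt\alpha+\sqrt\beta)^2$.

**Lemma A4.** $E|\phi|^{2k}\le(1-\delta)^k$.

**Proof.** There is equality when $a=0$. By continuity, assume $a>0$ and $a+b<1$. Let

$$F(\xi)=1-\alpha-\beta+\alpha\xi+\beta/\xi=(\bar b+b\xi)(\bar a+a/\xi).$$

Let $\langle\cdot\rangle$ denote the average over the circle $\xi=\sqrt{\beta/\alpha}\,e^{i\varphi}$, on which $F>0$. Then $|\phi|^2=F(\xi)$ at $\varphi=\zeta\log(\alpha/\beta)$. The density of a wrapped Cauchy variable is the Poisson kernel, so

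$$\Phi:=E|\phi|^{2k}=\Big\langle F^k\,\frac{1+\xi}{1-\xi}\Big\rangle.$$

The integrand is analytic near the circle, so the contour may be held fixed when differentiating. This gives

$$\partial_\alpha\Phi=-k\langle F^m(1+\xi)\rangle,\qquad\partial_\beta\Phi=k\langle F^m(1+1/\xi)\rangle.$$

Binomial expansion gives $\langle F^m\rangle=I_0$, $\langle F^m\xi\rangle=(a/\bar a)I_1$ and $\langle F^m/\xi\rangle=(b/\bar b)I_1$, where

$$I_i=(\bar a\bar b)^m\sum_{l\ge0}\binom ml\binom m{l+i}\Big(\frac{ab}{\bar a\bar b}\Big)^l.$$

Termwise comparison shows that $I_1\le mI_0$. Also $I_1\ge0$, since $F$ increases with $\cos\varphi$.

In the first case of (5), hold $\delta$ and $\tau$ fixed and move along the line $b=\delta+\tau a$. Then

$$\frac1k\frac{d\Phi}{da}=-m\delta I_0+\Big\{\delta-ab\Big(\frac\tau{\bar b}-\frac1{\bar a}\Big)\Big\}I_1\le0.$$

At $a=0$ we have $\Phi=(1-\delta)^k$, which proves the claim in this case.

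In the second case, write $a=\sin^2s$ and $b=\sin^2(s+s_0)$, with $2s+s_0\le\pi/2$. Decrease $s$ until $k^2ab=\bar a\bar b$. This preserves $h=\sin^2s_0$ and hence $\delta$, while $\sqrt\alpha$ and $\sqrt\beta$ decrease equally. It cannot decrease $\Phi$, because

$$\sqrt\alpha\,\partial_\alpha\Phi+\sqrt\beta\,\partial_\beta\Phi=-k\sqrt h\,\langle F^m(1-\cos\varphi)\rangle\le0.$$

The first case now applies. ∎

**Lemma A5.** *If $l\ge k$, $\delta(k)\le x<1$ and $z=(1-x)^l$, then some trimming has $\rho^l\ge z(\mu^l+1-z)$.*

**Proof.** We first find a trimming with

$$1-\rho+\frac{1-\delta}{k\delta}(\mu-\rho)\le\delta.\tag{A10}$$

In the second case of (5), the untrimmed pair has $\mu=1$ and $\rho=1-h$, which gives equality. In the first case, keep $Q$ and $P(0)$, and set $P'(1)=\tau^2a\bar a/\bar b$. This is at most $b$, since

$$b\bar b(1+ma)^2-a\bar a(1+mb)^2=\Delta(\bar a\bar b-k^2ab)\ge0.$$

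Then $\mu=\bar b+\tau^2a\bar a/\bar b$ and $\rho=\bar a(1-\delta)^2/\bar b$, which again give equality.

Inequality (A10) remains true with $(l,x)$ in place of $(k,\delta)$. Together with $\rho\le\mu$, it implies $\mu\in[\bar x,1]$. It also says that $\rho$ is at least the affine function of $\mu$ with values $\bar x$ at $\mu=\bar x$ and $\bar x(1+x/t)$ at $\mu=1$, where $t=1+(l-1)x$. The function $\bar x(\mu^l+1-z)^{1/l}$ is convex and equals $\bar x$ at $\mu=\bar x$. It therefore suffices to check that

$$(1+x/t)^l+(1-x)^l\ge2.$$

Equality holds at $x=0$. The derivative of the left side has the sign of $\log[\{(1+lx)/(1-x)\}^{l-1}t^{-l-1}]$. This logarithm vanishes at zero and has derivative

$$(l-1)\Big\{\frac l{1+lx}+\frac1{1-x}-\frac{l+1}t\Big\}\ge0,$$

by convexity of the reciprocal. ∎

Lemma A5 is trivial when $\Delta=0$.

### Appendix C.2. Proof of Theorem 4

Put $U_j(k)=-k\log\{1-\delta_j(k)\}$.

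**Lemma A6.** *Let $|\mathcal M|=d$, $u_0>0$ and $K\ge1$. Suppose that $U_j(d)\ge u_0$ for $j\in\mathcal M$ and $U_j(d)\le Ku_0$ for $j\notin\mathcal M$. Define $u$ by $e^{-u/2}=E\prod_{j\in\mathcal M}|\phi_j|$. Then $\mathcal E(\mathcal T)\ge e^{-Ku}$ whenever $|\mathcal T|=d$.*

**Proof.** Put $g_j(k)=-\log E|\phi_j|^{2k}$. Lemma A4 gives $g_j\ge U_j$, so Hölder's inequality gives $u\ge u_0$. For $j\in\mathcal M\cap\mathcal T$, the function $g_j$ is continuous and unbounded, and $g_j(1)\le u$. Choose $k_j\ge1$ with $g_j(k_j)=u$. Let $w=\sum_{j\in\mathcal M\cap\mathcal T}1/k_j$ and $\gamma=|\mathcal M\setminus\mathcal T|/d$.

If a partial sum $w'$ of $w$ is at most 2, Hölder's inequality with exponents $2k_j$ gives $e^{-u/2}\le e^{-w'u/2}$, so $w'\le1$. Each summand is at most 1, so adding them one at a time shows that $w\le1$. We may therefore also include $\mathcal M\setminus\mathcal T$ in Hölder's inequality, with exponents $2d$. This gives $u\ge wu+\gamma u_0$.

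For $j\in\mathcal T\setminus\mathcal M$, put $k_j=du/u_0\ge d$. Then $\sum_{j\in\mathcal T}1/k_j\le1$. With $z=e^{-Ku}$, Lemma A5 gives trimmings satisfying

$$\rho_j^{k_j}\ge z(\mu_j^{k_j}+1-z),\qquad j\in\mathcal T.$$

If necessary, add a null feature so that the weights $1/k_j$ sum to one. Hölder's inequality then yields $\prod\rho_j\ge z(\prod\mu_j+1-z)$, and Lemma A1 applies. ∎

For Theorem 4, take $u_0=\min_{j\in\mathcal M}U_j(d)$ and $K=1$, and combine Lemma A6 with (A7). If $u_0=0$, the model contains every informative feature and is optimal. ∎

### Appendix C.3. Proof of Theorem 5

For part 1, take $d$ features with parameters $(\frac12+\varepsilon,\frac12-\varepsilon)$ and $d$ with parameters $(\varepsilon^{3/2},0)$. Both scores are of order $\varepsilon^2$ on the first group and $\varepsilon^{3/2}$ on the second, so the second is selected for small $\varepsilon$. Its exponent is asymptotic to $d\varepsilon^{3/2}$, whereas one feature of the first group has exponent at least $2\varepsilon$. Let $\varepsilon\to0$.

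For the lower bound in part 2, put $x_j=-\log(1-\Delta_j)$. We claim that

$$\sqrt d\,x_j\le U_j(d)\le d\,x_j.$$

The right inequality follows from Lemma A4, Jensen's inequality and $E|\phi_j|^2=1-\Delta_j$. By concavity of the logarithm, the left one follows from $\sqrt d\,\delta/(1-\delta)\ge\Delta/(1-\Delta)$, which we check in the two cases of (5).

- In the first case, $\delta/(1-\delta)=\Delta/(\bar b+da)$. The inequalities $d^2ab\le\bar a\bar b$ and $a\bar a\le b\bar b$ give $da\le\bar b$. Hence $\bar b+da\le\sqrt d(\bar b+a)$.
- In the second case, $\Delta^2\le h=d\delta^2/(1-\delta+d\delta)\le d\delta^2/(1-\delta+\sqrt d\,\delta)^2$.

Apply Lemma A6 with $u_0=\sqrt d\min_{j\in\mathcal M}x_j$ and $K=\sqrt d$. Together with (A7), it gives $\operatorname{eff}_d\ge1/(2\sqrt d)$. The case $u_0=0$ is again trivial.

For the upper bounds, call $(\frac{1+\Delta}2,\frac{1-\Delta}2)$ a *central* feature of size $x=-\log(1-\Delta)$. The inequality $\rho\le\mathcal E(2-\mathcal E)$ from the proof of Lemma A1 shows that $d$ such features have $1-\mathcal E\le\sqrt d\,\Delta$. Their exponent is therefore at most $\{1+o(1)\}\sqrt d\,x$ as $x\to0$. When listed first, they are preferred by WMSD to $d$ positive features of size $x$, whose exponent is $dx$. This completes part 2.

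For part 3, first suppose that $\operatorname{eff}_1>0$, and take $0<c<\operatorname{eff}_1$. A central feature of size $x$ must strictly outscore a positive feature of size $cx$. Taking $d$ copies of each and letting $x\to0$ gives $\operatorname{eff}_d\le1/(c\sqrt d)$.

If $\operatorname{eff}_1=0$, there are features $i,j$ such that $i$ scores at least as high as $j$ while $x_i/x_j$ is arbitrarily small. List $d$ copies of $i$ before $j$. The selected exponent is at most $dx_i$ and the best is at least $x_j$, so $\operatorname{eff}_d=0$. ∎

## References

1. Fan, J.; Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* **2008**, *70*, 849–911.
2. Huang, D.; Li, R.; Wang, H. Feature screening for ultrahigh dimensional categorical data with applications. *J. Bus. Econ. Stat.* **2014**, *32*, 237–244.
3. Guan, G.; Shan, N.; Guo, J. Feature screening for ultrahigh dimensional binary data. *Stat. Interface* **2018**, *11*, 41–50.
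4. Wang, G.; Guan, G. Weighted mean squared deviation feature screening for binary features. *Entropy* **2020**, *22*, 335.
5. Cover, T.M.; Van Campenhout, J.M. On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.* **1977**, *7*, 657–661.
6. Elashoff, J.D.; Elashoff, R.M.; Goldman, G.E. On the choice of variables in classification problems with dichotomous variables. *Biometrika* **1967**, *54*, 668–670.
7. Toussaint, G.T. Note on optimal selection of independent binary-valued features for pattern recognition. *IEEE Trans. Inf. Theory* **1971**, *17*, 618.
8. Cover, T.M. The best two independent measurements are not the two best. *IEEE Trans. Syst. Man Cybern.* **1974**, *4*, 116–117.
9. Kailath, T. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. Commun. Technol.* **1967**, *15*, 52–60.
10. Chen, L.; Esfandiari, H.; Fu, G.; Mirrokni, V.S.; Yu, Q. Feature cross search via submodular optimization. *arXiv* **2021**, arXiv:2107.02139.
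11. Avital, A.; Kontorovich, A.; Vershynin, R.; Zou, G. Total variation distance between product distributions: An analytic proxy. *arXiv* **2026**, arXiv:2609.21049.
12. Smirnov, G. TV between Bernoulli products, up to constants. *arXiv* **2026**, arXiv:2609.19222.
13. Huber, P.J. A robust version of the probability ratio test. *Ann. Math. Stat.* **1965**, *36*, 1753–1758.
14. Klass, M.J. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* **1980**, *8*, 350–367.
15. Sekar, S.; Vojnovic, M.; Yun, S.-Y. A test score based approach to stochastic submodular optimization. *Manag. Sci.* **2021**, *67*, 1075–1092.
16. Kontorovich, A. On the tensorization of the variational distance. *Electron. Commun. Probab.* **2025**, *30*, Paper No. 32.
17. Feller, W. *An Introduction to Probability Theory and Its Applications*, 2nd ed.; Wiley: New York, NY, USA, 1971; Volume II.
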